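# A Sharp Discount Threshold for Monotone Risk in Extended Markov Ratio Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which environments admit a risk that satisfies the monotonicity assumption under which Extended Markov Ratio Decision Processes are solved in strongly-polynomial time. With $k\ge2$ actions, which may be ordered differently at different states, the answer changes abruptly at discount factor $\beta=1/k$. Up to this value, a monotone risk always exists. At every larger rational discount factor, and in the expected average model, deciding existence is NP-complete. The same threshold governs the repair of a risk learned from data. Below it, a strongly-polynomial algorithm approximates the distance to a monotone risk within a factor $(k-1)/(1-k\beta)$. Above it, with $n$ states, it is NP-hard to distinguish distance at most $2^{-n^{1-\varepsilon}}$ from distance at least $1/4$.

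## 1 Introduction

Risk-aware planning in a Markov Decision Process (MDP) weighs the expected reward $\mathfrak r(\pi)$ of a policy against its expected risk $\mathfrak d(\pi)$. [Zadorojniy *et al.*, 2023] introduced the Extended Markov Ratio Decision Process (EMRDP), whose objective is $\mathfrak r(\pi)/\mathfrak d^\omega(\pi)$. Their algorithm is strongly polynomial when the risk is *monotone*: a larger action at any state must increase the expected risk, whatever the policy does elsewhere.

Monotonicity is a joint property of the risk and the transition probabilities. The transitions are dictated by the environment, whereas the risk is often chosen by a modeler or estimated from data. This raises two questions. Does a given environment admit any monotone risk? If a given risk is close to a monotone one, can a nearby monotone risk be found?

### 1.1 Contribution

We show that both questions have a threshold at $\beta=1/k$. For every fixed $k\ge2$ and rational $\beta$, Theorems 1, 2 and 4 give the following picture.

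| | $\beta<1/k$ | $\beta>1/k$, or average model |
|---|---|---|
| Existence | always (also at $\beta=1/k$) | NP-complete |
| Distance to a monotone risk | approximable within $\frac{k-1}{1-k\beta}$ | NP-hard to approximate within $2^{n^{1-\varepsilon}}$ |

These results let each state order its own actions, since renaming the actions at a state leaves the EMRDP unchanged. If one order must serve all states, existence is polynomial for fixed $k$. When $k$ is part of the input, it is again NP-complete, at every rational discount factor (Theorem 3).

### 1.2 Related Work

The monotonicity assumption descends from the coupling property of [Zadorojniy *et al.*, 2009], who established it for controlled queues. There the second cost is auxiliary, so its existence is what matters.

[Niño-Mora, 2001; 2022] uses a related condition, positive marginal work, to prove indexability of bandits. [Akbarzadeh and Mahajan, 2022] showed that two-action bandits are indexable for $\beta<1/2$, and our Lemma 3 is the same estimate for $k$ actions. [Gast *et al.*, 2023] test indexability in subcubic time. These works take the action order and the analogue of the risk as given.

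For two actions in a prescribed order, a monotone risk corresponds to an $n$-step vector of a linear complementarity problem [Pang and Chandrasekaran, 1985]. [Morris and Lawrence, 1989] showed that a P-matrix has such a vector exactly when its transpose is hidden Minkowski, which can be recognized by linear programming [Pang, 1979]. Section 4 is a many-action version of this theory and serves as a tool. Its pivoting scheme is that of [Pang and Chandrasekaran, 1985], and its connectedness argument is akin to that of [Jansson, 1997]. To our knowledge, the complexity of choosing the order together with the risk has not been studied.

**Organization.** Notation is fixed in §2, and the two problems are stated in §3. We treat a prescribed order in §4 and small discount factors in §5. Hardness is proved for existence in §6 and for learned risks in §7.

## 2 Background

An *environment* has $n$ states, $k\ge2$ actions, and next-state distributions $p_{s,a}\in\mathbb R^n$. We write $\beta\in(0,1)$ for the discounted model and $\beta=1$ for the expected average model. Policies are stationary and deterministic, and $\pi^{s,a}$ is $\pi$ with its action at $s$ changed to $a$. All input data are rational. We retain one assumption of [Zadorojniy *et al.*, 2023].

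**Assumption 1** (Irreducibility). *Every policy induces an irreducible Markov chain.*

The normalized state occupation measure $\rho^\pi\in\mathbb R^n$ is then positive. A *risk* is a vector $d\in\mathbb R^{nk}$, and $\mathfrak d(\pi)=\sum_s\rho^\pi_s\,d(s,\pi(s))$.

For $\beta<1$, let $b_{s,a}=e_s-\beta p_{s,a}$, and let $\mu$ be $1-\beta$ times the initial distribution. For $\beta=1$, let $b_{s,a}=e_s-p_{s,a}+e_1$ and $\mu=e_1$. In both models the matrix $B_\pi$ with rows $b_{s,\pi(s)}^\top$ is invertible, and $B_\pi^\top\rho^\pi=\mu$. Define
$$\Delta_{s,a}(v)=d(s,a)-b_{s,a}^\top v,$$
and let $v^\pi$ solve $\Delta_{s,\pi(s)}(v)=0$ for all $s$. For any $\pi'$ and $v$, we have $\sum_t\rho_t^{\pi'}\Delta_{t,\pi'(t)}(v)=\mathfrak d(\pi')-\mu^\top v$. Hence
$$\mathfrak d(\pi^{s,a})-\mathfrak d(\pi)=\rho_s^{\pi^{s,a}}\,\Delta_{s,a}(v^\pi).\tag{1}$$
We call $\Delta_{s,a}(v^\pi)$ a *margin*. It is linear in $d$ and satisfies
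$$\Delta_{s,a}(v^\pi)=d(s,a)-d(s,\pi(s))+\beta\,(p_{s,a}-p_{s,\pi(s)})^\top v^\pi.\tag{2}$$

## 3 Monotone Risks

An *order* $\sigma$ lists the actions of each state. When $\sigma$ is understood, $j$ denotes the $j$-th action in the list.

**Definition 1.** *A risk is $\sigma$-monotone if $\mathfrak d(\pi^{s,1})<\dots<\mathfrak d(\pi^{s,k})$ for all $\pi$ and $s$. It is monotone if it is $\sigma$-monotone for some $\sigma$.*

This is Assumption 4 of [Zadorojniy *et al.*, 2023], up to renaming actions within each state. By (1), $\sigma$-monotonicity is equivalent to
$$\Delta_{s,j+1}(v^\pi)>0\quad\text{whenever }\pi(s)=j<k.\tag{3}$$
Adding a constant to $d$ preserves monotonicity, so we do not require risks to be positive.

The *existence problem* asks whether a given environment admits a monotone risk. The *repair problem* asks for a monotone risk near a given $d$. Its optimal value is
$$\operatorname{dist}(d)=\inf\{\|d-d'\|_\infty : d'\text{ is monotone}\}.$$

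## 4 A General Algorithm for a Prescribed Order

In this section $\sigma$ is fixed and $\beta\in(0,1]$ is arbitrary.

### 4.1 Algorithm Description

For each state $s$ and each $j<k$, Algorithm 1 computes a *test policy* $\tau_{s,j}$ from the environment alone.

> **Algorithm 1** Test Policy for $(s,j)$.
>
> 1: Set $\tau(s)\leftarrow j$, and $\tau(t)\leftarrow1$ for $t\ne s$
> 2: $w\leftarrow B_\tau^{-\top}b_{s,j+1}$
> 3: **while** some $t\ne s$ has $\tau(t)=1$ and $w_t>0$ **do**
> 4: $\quad$ Choose such a $t$ with largest $w_t/\rho_t^\tau$
> 5: $\quad$ Set $\tau(t)\leftarrow k$ and $w\leftarrow B_\tau^{-\top}b_{s,j+1}$
> 6: **end while**
> 7: **return** $\tau_{s,j}=\tau$ and $w^{s,j}=w$

Let $\underline\pi$ take the first action everywhere. We define two linear maps of the risk:
$$\kappa_{s,j}(d)=\Delta_{s,j+1}(v^{\tau_{s,j}}),\qquad y_s(d)=\Delta_{s,k}(v^{\underline\pi}).$$

### 4.2 Correctness

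**Lemma 1.** *Algorithm 1 takes $O(n^3)$ operations. Its output has $w_s>0$. For $t\ne s$, it has $w_t\le0$ if $\tau(t)=1$, and $w_t\ge0$ if $\tau(t)=k$.*

*Proof.* Every coordinate of
$$w(\lambda)=B_\tau^{-\top}(b_{s,j+1}+\lambda\mu)=w+\lambda\rho^\tau$$
increases with $\lambda$. Initially, the sign conditions for $t\ne s$ hold for $w(\lambda)$ when $\lambda$ is sufficiently negative. Raise $\lambda$ toward $0$. Line 4 selects the first state with $\tau(t)=1$ whose coordinate reaches zero. Line 5 then replaces a row whose coefficient is zero, so it leaves the current $w(\lambda)$ unchanged. The sign conditions therefore persist up to $\lambda=0$.

There are at most $n-1$ switches, each costing $O(n^2)$ by a rank-one update. Finally, for $\tau'=\tau^{s,j+1}$, Cramer's rule gives $w_s=\det B_{\tau'}/\det B_\tau=\rho_s^\tau/\rho_s^{\tau'}>0$. □

With $\tau=\tau_{s,j}$ and $w=w^{s,j}$, we have for all $v$
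$$\Delta_{s,j+1}(v)=\kappa_{s,j}+w_s\Delta_{s,j}(v)+\sum_{t\ne s}w_t\Delta_{t,\tau(t)}(v),\tag{4}$$
because both sides have the same linear part and agree at $v^\tau$.

**Lemma 2.** *(a) A risk $d$ is $\sigma$-monotone if and only if $\kappa(d)>0$ and $y(d)\ge0$, coordinatewise. (b) If some $\sigma$-monotone risk exists, then $\kappa(d)>0$ implies $y(d)\ge0$, and $\kappa$ maps onto $\mathbb R^{n(k-1)}$.*

*Proof.* (a) Necessity follows from (1). For sufficiency, define
$$K=\{v:\Delta_{t,1}(v)\le0\le\Delta_{t,k}(v)\ \ \forall t\},$$
$$U=\{v:\Delta_{s,j+1}(v)>w^{s,j}_s\Delta_{s,j}(v)\ \ \forall s,\ j<k\}.$$
By (4) and Lemma 1, $K\subseteq U$. On $U$, $\Delta_{s,j}\ge0$ implies $\Delta_{s,j+1}>0$. Thus a point of $U$ lies in $K$ if every state has an action with $\Delta\ge0$ and an action with $\Delta\le0$.

This last condition holds along the segment from $v^\pi$ to $v^{\pi^{s,a}}$. Indeed, $\Delta_{t,\pi(t)}$ vanishes there for $t\ne s$, and (1) gives $\Delta_{s,a}\Delta_{s,\pi(s)}\le0$ there. So the closed set $K$ and the open set $U$ meet the segment in the same set, which must be empty or the whole segment.

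Since $y\ge0$, we have $v^{\underline\pi}\in K$. Changing one action at a time shows that every $v^\pi$ lies in $K\subseteq U$. This gives (3).

(b) Evaluate (4) at $v^{\underline\pi}$, where all $\Delta_{t,1}$ vanish, and iterate over $j$. We obtain $y=F\kappa+Ay$, where $F$ and $A$ are nonnegative matrices independent of $d$, and $F$ has no zero row. A $\sigma$-monotone risk has $y>0$ and $Ay<y$. Hence $A$ has spectral radius below $1$, and $(I-A)^{-1}\ge0$. The first claim follows.

If $\kappa(d)=0$, then $y(d)=0$. Induction on $j$ in (4) now gives $d(s,j)=b_{s,j}^\top v^{\underline\pi}$ for all $s,j$. The kernel of $\kappa$ thus has dimension at most $n$, so $\kappa$ is onto. □

**Corollary 1.** *Given $\sigma$, one can find a $\sigma$-monotone risk, or show that none exists, in strongly-polynomial time. In particular, the existence problem is in NP.*

*Proof.* Solve $\kappa(d)=\mathbf 1$ by Gaussian elimination and check $y(d)\ge0$. By Lemma 2, both steps succeed exactly when a $\sigma$-monotone risk exists. The numbers computed are ratios of determinants and have polynomial size. For membership in NP, use $\sigma$ as the certificate. □

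## 5 A Strongly Polynomial Algorithm below the Threshold

### 5.1 Algorithm Description

The *rank risk* of an order is $h_\sigma(s,j)=j-(k+1)/2$. We repair $d$ by adding a multiple of $h_\sigma$. To find a good order, Algorithm 2 repeatedly exchanges the two consecutive actions that require the largest multiple.

> **Algorithm 2** Repair of a Risk $d$ when $\beta<1/k$.
>
> 1: Let $\sigma$ be any order
> 2: **for** $n\binom k2+1$ rounds **do**
> 3: $\quad$ Compute $\kappa$ for $\sigma$ by Algorithm 1
> 4: $\quad$ Choose $(s,j)$ maximizing $\alpha_{s,j}=-\kappa_{s,j}(d)/\kappa_{s,j}(h_\sigma)$
> 5: $\quad$ Record $(\sigma,\max\{0,\alpha_{s,j}\})$
> 6: $\quad$ Exchange actions $j$ and $j+1$ in the list of $s$
> 7: **end for**
> 8: **return** a recorded pair $(\sigma,\alpha)$ with least $\alpha$

### 5.2 Correctness and Running Time

**Lemma 3.** *Let $\beta<1$. Every margin of a risk $f$ has absolute value at most $2\|f\|_\infty/(1-\beta)$. For $h_\sigma$, every margin in (3) exceeds $(1-k\beta)/(1-\beta)$.*

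*Proof.* Each $(1-\beta)v_s^\pi$ is an average of the risks used by $\pi$, with all weights positive by Assumption 1. If the risks lie in an interval of length $\ell>0$, any two coordinates of $v^\pi$ therefore differ by less than $\ell/(1-\beta)$. So the last term of (2) has absolute value less than $\beta\ell/(1-\beta)$. Take $\ell=2\|f\|_\infty$ for the first claim and $\ell=k-1$ for the second. □

**Theorem 1.** *If $\beta\le1/k$, every environment admits a $\sigma$-monotone risk for every $\sigma$. If $\beta<1/k$, Algorithm 2 runs in strongly-polynomial time, using $O(n^5k^3)$ operations. For its output $(\sigma,\alpha)$, the risk $d+\alpha'h_\sigma$ is $\sigma$-monotone for all $\alpha'>\alpha$, and*
$$\|\alpha h_\sigma\|_\infty\le\frac{k-1}{1-k\beta}\operatorname{dist}(d).$$

*Proof.* By Lemma 3, $h_\sigma$ is $\sigma$-monotone when $\beta\le1/k$. For a recorded pair and $\alpha'>\alpha$, we have $\kappa(d+\alpha'h_\sigma)>0$, so Lemma 2 gives monotonicity. Each round costs $O(n^4k)$ operations, and no computed numbers enter the next round.

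Let $d^*$ be any $\sigma^*$-monotone risk, and put $\delta=\|d-d^*\|_\infty$. Suppose that $\sigma^*$ agrees with the current order on the pair chosen in Line 4. Then $\kappa_{s,j}(d^*)>0$ by (1), and Lemma 3 yields
$$\alpha_{s,j}\le\frac{|\kappa_{s,j}(d-d^*)|}{\kappa_{s,j}(h_\sigma)}\le\frac{2\delta}{1-k\beta}.$$
So in any round that records a larger value, Line 6 reduces by one the number of pairs on which $\sigma$ and $\sigma^*$ disagree. There are initially at most $n\binom k2$ such pairs. Some round therefore records a value at most $2\delta/(1-k\beta)$. Use $\|h_\sigma\|_\infty=(k-1)/2$ and take the infimum over $d^*$. □

## 6 Hardness above the Threshold

Monotonicity forces a state to separate the values of its actions, which widens the range of its own value. When $k\beta>1$, this widening can outrun discounting. We encode a maximum cut in the amount of widening and then feed the widened range back into itself.

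### 6.1 Blocks and Their Gains

We begin with two normalizations.

*Restarts.* Let $q$ be any transition law, not necessarily irreducible, and let $0<\gamma<\beta$. The environment
$$p_{s,a}=(\gamma/\beta)\,q_{s,a}+(1-\gamma/\beta)\,\mathbf 1/n$$
has positive transitions and satisfies Assumption 1. Let $V^\pi$ be the total $\gamma$-discounted risk under $q$, and put $Q^\pi_{s,a}=d(s,a)+\gamma q_{s,a}^\top V^\pi$.

We have $b_{s,a}=e_s-\gamma q_{s,a}-g$ for a fixed vector $g$, and $b_{s,a}^\top\mathbf 1$ is a nonzero constant. Hence $v^\pi$ differs from $V^\pi$ by a multiple of $\mathbf 1$, and the margins are $Q^\pi_{s,a}-V^\pi_s$. Condition (3) becomes
$$Q^\pi_{s,j}<Q^\pi_{s,j+1}\quad\text{whenever }\pi(s)=j.\tag{5}$$
We may thus describe environments by $q$ and $\gamma$.

*Padding.* A state with fewer than $k$ actions is filled up with copies of one of them. Deleting copies preserves monotonicity. Conversely, list the copies directly after their original, with slightly increasing risks. Comparisons among them hold by construction, and all others hold by continuity. So padding does not affect existence. Nor does it affect $\operatorname{dist}(d)$, if $d$ is extended equally to the copies.

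For §§6.1–6.3 and §7, fix $k\ge2$ and rationals $1/k<\gamma<\beta\le1$.

A *block* is an acyclic set of states with a designated *output* state $o$, which has no predecessor in the block. Transitions may leave the block for a *sink* of value $0$ or an *input* of value $z$. For a risk and a policy on the block, $V^\pi_s(z)$ and $Q^\pi_{s,a}(z)$ are affine in $z$, with slopes in $[0,\gamma]$. By acyclicity, $Q^\pi_{s,a}(z)$ does not depend on $\pi(s)$.

A risk is *ordered on* an interval $J$ if, for some order,
$$Q^\pi_{s,j}(z)\le Q^\pi_{s,j+1}(z)\quad\text{for all }\pi,s,j\text{ and }z\in J.$$
Its *output range* is the smallest interval containing all $V_o^\pi(z)$ with $z\in J$.

**Definition 2.** *The gain $\Gamma$ of a block is the least length of the output range of a risk ordered on $[0,1]$.*

Every order can be realized strictly, by assigning sufficiently spaced risks in reverse topological order. So the gain is the minimum of finitely many feasible, bounded linear programs, and it is rational and attained. We use three further facts.

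1. On any interval $J$ of positive length, the least output length is $\Gamma|J|$. Indeed, the risk can be scaled, and it can absorb a translation of the input or of the sink value. Adding a constant at $o$ translates the output range.
2. If the output of one block is the input of another, the gains multiply. The two policies are independent and the conditions are affine, so the second block must be ordered precisely on the output range of the first.
3. An arbitrarily small perturbation makes an ordered risk strictly ordered. Add a small multiple of a risk that realizes the same order strictly at $z=0$.

### 6.2 Three Blocks

An *attenuator* is a single state with one action, which leads to the input with probability $\theta$ and otherwise to the sink. Its gain is $\gamma\theta$.

A *switch* is a state with two actions, one leading to the input and one to the sink. An *amplifier* is a complete $k$-ary tree of height $H\ge1$ whose leaves are switches. Each internal state has one action leading to each child, and the root is the output.

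**Lemma 4.** *The amplifier has gain at least $\gamma(k\gamma)^H/2$.*

*Proof.* Take a risk ordered on $[0,1]$, and let $W_s=\max_\pi V^\pi_s(1/2)-\min_\pi V^\pi_s(1/2)$. At a switch, the difference of the two $Q$-values has slope $\pm\gamma$ and does not change sign on $[0,1]$. Hence $W_s\ge\gamma/2$.

At an internal state, the subtrees of the children are disjoint, so their policies vary independently. Thus $\max_\pi Q^\pi_{s,j}(1/2)\le\min_\pi Q^\pi_{s,j+1}(1/2)$. It follows that $W_s\ge\gamma\sum_tW_t$, summed over the children $t$. Induction completes the proof. □

Let $G$ be a graph with $M\ge1$ edges, no isolated vertices, and maximum cut size $\operatorname{mc}(G)$. Its *cut block* has a switch for each vertex. It has a state for each edge, whose two actions lead to the endpoints. Its output has one action, which leads to a uniformly random edge.

**Lemma 5.** *The cut block has gain $\gamma^3(2-\operatorname{mc}(G)/M)$.*

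*Proof.* Take a risk ordered on $[0,1]$. Call a vertex *positive* if its input action comes second, and *negative* otherwise. We may assume that the first action at each vertex has risk $0$, by shifting both of its risks and compensating at the edge states. The ordering then forces these values:

| Vertex | First action | Second action |
|---|---|---|
| positive | $0$ | at least $\gamma z$ |
| negative | $\gamma z$ | at least $\gamma$ |

Consider an edge $e$ whose first action leads to $i$ and whose second leads to $i'$. Its risk gap $D_e=d(e,2)-d(e,1)$ satisfies $D_e\ge\gamma(V^\pi_i(z)-V^\pi_{i'}(z))$ for all $\pi$ and $z\in[0,1]$. Taking first actions and $z=0$ gives $D_e\ge0$.

If $i$ and $i'$ have the same sign, take the second action at $i$ and the first at $i'$. Use $z=1$ if they are positive and $z=0$ if they are negative. This gives $D_e\ge\gamma^2$.

Now compare first actions everywhere at $z=0$ with second actions everywhere at $z=1$. The value of $e$ rises by at least $D_e+\gamma^2$. At most $\operatorname{mc}(G)$ edges join vertices of opposite signs. Averaging over the edges and discounting once more gives the lower bound.

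For the upper bound, assign signs by a maximum cut. Give risk $\gamma$ to the sink action of each negative vertex, risk $\gamma^2$ to the second action of each uncut edge, and risk $0$ to everything else. On a cut edge, list the positive endpoint first. Positive vertices have values in $[0,\gamma z]$ and negative ones in $[\gamma z,\gamma]$, so this risk is ordered. Cut edges have values in $[0,\gamma^2]$ and uncut edges in $[0,2\gamma^2]$, which matches the lower bound. □

**Lemma 6.** *Given $G$ and an integer $1\le c\le M$, one can construct in polynomial time a block with $O(M)$ states whose gain satisfies*
$$\Gamma\le1-\tfrac1{4M}\ \text{ if }\operatorname{mc}(G)\ge c,\qquad \Gamma\ge1+\tfrac1{4M}\ \text{ otherwise}.$$
*The block has a risk $d_0$, ordered on $[0,1]$, with output range $[0,\Gamma]$ and $\|d_0\|_\infty\le C$. The constant $C$ depends only on $k$ and $\gamma$.*

*Proof.* Since $k\gamma>1$, Lemma 4 provides an amplifier with gain $\Gamma_{\!A}\ge\gamma^{-4}$. This amplifier is independent of $G$, so $\Gamma_{\!A}$ is a fixed rational constant. Make the cut block the input of an attenuator, and the attenuator the input of the amplifier. Choose $\theta\in(0,1)$ by
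$$\theta\,\gamma^4\,\Gamma_{\!A}\Bigl(2-\frac{c-1/2}{M}\Bigr)=1.$$
The product of the gains is
$$\Gamma=\frac{2M-\operatorname{mc}(G)}{2M-c+1/2},$$
which satisfies the stated bounds.

For $d_0$, use the risk from Lemma 5 on the cut block and risk $0$ on the attenuator. On the amplifier, use a fixed optimal risk with output range $[0,\Gamma_{\!A}]$, scaled by $\Gamma/\Gamma_{\!A}\le2$. □

### 6.3 Closing the Loop

**Theorem 2.** *For every $k\ge2$ and every rational $\beta\in(1/k,1]$, the existence problem for environments with $k$ actions is NP-complete. This holds even when all transition probabilities are positive.*

*Proof.* Membership in NP is Corollary 1. We reduce from deciding $\operatorname{mc}(G)\ge c$, which is NP-complete [Garey and Johnson, 1979].

Choose $R\ge2$ with $R=O(1+\log M)$ so that $\eta=\gamma^{R-1}$ satisfies $2\eta<1/(4M+1)$. Arrange $R$ copies of the block of Lemma 6 in a ring: the input of copy $i$ is the output $o_{i-1}$, with indices modulo $R$. The sink is an absorbing state with one action.

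Suppose that $\operatorname{mc}(G)\ge c$. Since $\Gamma<1$, we can perturb and translate $d_0$ to be strictly ordered on $[0,1]$, with output range inside $[0,1]$. Use this risk on every copy, and risk $0$ at the sink. Under any policy, $V^\pi_{o_i}$ is the fixed point of a contraction that maps $[0,1]$ into itself. Every input value thus lies in $[0,1]$, and (5) holds.

Conversely, suppose that the ring has a monotone risk. Let $\ell_i$ and $u_i$ be the minimum and maximum of $V^\pi_{o_i}$ over all policies, and put $W_i=u_i-\ell_i$. Changing the action at $o_i$ has a nonzero margin and so changes its value. Hence $W_i>0$.

Once the policy outside copy $i$ is fixed, $V_{o_{i-1}}$ is an affine function of $V_{o_i}$ with slope in $[0,\eta]$. Take a policy attaining $u_{i-1}$ and replace its part on copy $i$ arbitrarily. This moves $V_{o_i}$ by at most $W_i$, so the input of copy $i$ remains at least $u_{i-1}-\eta W_i$. The same reasoning applies to $\ell_{i-1}$. Put
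$$J_i=[\,\ell_{i-1}+\eta W_i,\ u_{i-1}-\eta W_i\,].$$

If $J_i$ has positive length, every policy on copy $i$ thus has two extensions to the ring whose input values enclose $J_i$. Condition (5) holds at both values, and hence throughout $J_i$, since it is affine in $z$. The functions $Q^\pi_{s,a}(z)$ do not depend on $\pi(s)$, so the risk on copy $i$ is ordered on $J_i$. The same two extensions show that its output range lies in $[\ell_i,u_i]$. Therefore
$$W_i\ge\Gamma\,(W_{i-1}-2\eta W_i).$$
This inequality is trivial if $J_i$ does not have positive length.

Summing over $i$ gives $1\ge\Gamma(1-2\eta)$, so $\Gamma<1+1/(4M)$. By Lemma 6, $\operatorname{mc}(G)\ge c$. □

### 6.4 One Order for All States

Suppose that all states must use the same list of actions, as in the literal statement of the assumption in [Zadorojniy *et al.*, 2023]. For fixed $k$, we can apply Corollary 1 to all $k!$ lists. For unbounded $k$, choosing the list becomes a traveling salesman problem.

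**Lemma 7.** *Let $\gamma<\beta/4$. Let $q_{s,j}=q_j$ be distinct distributions, independent of $s$, with $\sum_jq_j(t)\le1/2$ for all $t$. Put $\Lambda_j=\frac12\|q_j-q_{j+1}\|_1$ and $\Lambda=\sum_{j<k}\Lambda_j$. A monotone risk for the common list $1,\dots,k$ exists if $\Lambda<1/\gamma-1$, and only if $\Lambda<1/\gamma+8$.*

*Proof.* For sufficiency, take $d(s,j)=\sum_{i<j}\Lambda_i$. The coordinates of $V^\pi$ differ by at most $\Lambda/(1-\gamma)$. Each difference in (5) is then at least $\Lambda_j(1-\gamma\Lambda/(1-\gamma))>0$.

For necessity, let $d$ be monotone. Subtracting $b_{s,j}^\top v^{\underline\pi}$ from $d(s,j)$ preserves all margins, so assume $d(\cdot,1)=0$. In the coordinates $x=B_{\underline\pi}v$, the vector $v-x$ is a multiple of $\mathbf 1$, and
$$\Delta_{t,j}=d(t,j)-x_t+\gamma(q_j-q_1)^\top x.$$
Let $s$ minimize $d(s,k)$, and call the minimum $D>0$. Fix $j<k$. For $t\ne s$, set $x_t=(1-2\gamma)D$ if $q_j(t)>q_{j+1}(t)$, and $x_t=0$ otherwise. Let $x_s$ vary over $[0,2D]$.

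Throughout this segment, $\Delta_{t,1}\le0\le\Delta_{t,k}$ for $t\ne s$. So by (4), $\Delta_{s,i}\ge0$ implies $\Delta_{s,i+1}>0$. At $x_s=0$ we have $\Delta_{s,1}=0$, hence $\Delta_{s,j}\ge0$. At $x_s=2D$ we have $\Delta_{s,k}<0$, hence $\Delta_{s,j}<0$. At some point of the segment, therefore, $\Delta_{s,j}=0<\Delta_{s,j+1}$, and
$$d(s,j+1)-d(s,j)>\gamma(q_j-q_{j+1})^\top x\ge\gamma(1-2\gamma)D\Lambda_j-2\gamma D\,|q_j(s)-q_{j+1}(s)|.$$
Summing over $j$ gives $1>\gamma(1-2\gamma)\Lambda-2\gamma$. Since $\gamma\le1/4$, this implies $\Lambda<1/\gamma+8$. □

**Theorem 3.** *Fix a rational $\beta\in(0,1]$. With $k$ part of the input, it is NP-complete to decide whether some risk is monotone for a list common to all states.*

*Proof.* Membership in NP follows from Corollary 1. We reduce from Hamiltonian Path [Garey and Johnson, 1979].

Take $N=\lceil10/\beta\rceil m$ disjoint copies of a graph on $m\ge4$ vertices. The $k=Nm$ vertices are the actions, and the edges are states. Add private states until each vertex is incident to exactly $m$ states, and let $q_a$ be uniform on the states incident to $a$. Then $\sum_aq_a(t)\le2/m\le1/2$. Moreover, $\Lambda_j=1-1/m$ for adjacent vertices, and $\Lambda_j=1$ otherwise.

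If the graph has a Hamiltonian path, some list has $\Lambda=\Lambda^*:=k-1-N(m-1)/m$. If not, each copy supplies at most $m-2$ consecutive adjacent pairs, so every list has $\Lambda\ge\Lambda^*+10$. Apply Lemma 7 with $\gamma=1/(\Lambda^*+2)<\beta/4$. □

## 7 Learned Risks

With embedded learning, only an estimate $d$ of the risk is available. Suppose that the true risk is monotone and lies within $\delta$ of $d$. For $\beta<1/k$, Theorem 1 recovers a monotone risk within $O(\delta)$ of $d$, without knowing the true order. Above the threshold, even an exponentially small error makes this task hard.

**Theorem 4.** *Fix $k\ge2$, a rational $\beta\in(1/k,1]$, and $\varepsilon\in(0,1)$. It is NP-hard to distinguish*
$$\operatorname{dist}(d)\le2^{-n^{1-\varepsilon}}\quad\text{from}\quad\operatorname{dist}(d)\ge1/4.$$
*This holds even when $d$ takes values in $\{1,2\}$ and the environment admits a monotone risk.*

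*Proof.* Given $(G,c)$, put $T=M^{\lceil2/\varepsilon\rceil}$ and $R=4M(T+T_0)$, where $T_0$ is a fixed integer with $2^{T_0}>6/(\gamma(1-\gamma))$.

Create a *source* state with two actions, both leading to the sink. Make it the input of an attenuator with $\theta=2^{-T}$, and follow the attenuator by $R$ copies of the block of Lemma 6 in series. Let $d$ be $1$ on the second action of the source and $0$ elsewhere. Apart from the absorbing sink, $q$ is acyclic, so monotone risks exist.

If $\operatorname{mc}(G)\ge c$, add $2^{-T}d_0$ on every copy. All inputs of the copies then lie in $[0,2^{-T}]$, and the $Q$-values are weakly ordered at every state. An arbitrarily small perturbation makes the order strict. Hence $\operatorname{dist}(d)\le C2^{-T}$.

If $\operatorname{mc}(G)<c$, suppose that a monotone $d'$ has $\|d'-d\|_\infty\le1/4$. The two values of the source differ by at least $1/2$. Since gains multiply and $\Gamma^{4M}\ge2$, the range of the last output has length at least
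$$\tfrac12\,\gamma\,2^{-T}\Gamma^R\ge\tfrac12\,\gamma\,2^{T_0}>\frac3{1-\gamma}.$$
But every value has absolute value at most $5/(4(1-\gamma))$, a contradiction. Hence $\operatorname{dist}(d)\ge1/4$.

Finally, $n=O(M^2T)=O(T^{1+\varepsilon})$, so $n^{1-\varepsilon}=o(T)$. Thus $C2^{-T}\le2^{-n^{1-\varepsilon}}$ for all large $M$. Adding $1$ to every risk gives values in $\{1,2\}$ without changing the distance. □

## 8 Summary

We located the discount factor at which the monotonicity assumption for EMRDPs becomes hard to satisfy. Monotone risks always exist up to $1/k$, and below $1/k$ a given risk can be repaired to within a constant factor of the least possible change. Above $1/k$, existence is NP-complete, and repair is NP-hard to approximate even within a nearly exponential factor. We leave open the approximability of repair at exactly $\beta=1/k$ and the best constant below it.
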